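# A Short Convergence Proof for Accelerated Inference in Deep-Predictive-Coding Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep-predictive-coding networks infer sparse states and causes by minimizing two convex, non-smooth costs. The main theorem of Sledge and Príncipe asserts that proximal-gradient inference with a polynomial inertial sequence reaches a global solution at a polynomial rate. Here, we give a short, self-contained proof. The required error bound is obtained by checking it at the vertices of finitely many polytopes. It then shows that a single measure of the inference error eventually contracts, at every iteration, by the inertial coefficient itself. Convergence and the rates follow by telescoping. For an inertial sequence of degree $r$, the distance to the solution set is $O(m^{-r})$ after $m$ iterations. The proof allows non-unique solutions, the full step size, and steps of bounded variation.

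**Index Terms**—Predictive coding, proximal gradients, error bounds, convergence rates

## 1. Introduction

Predictive coding describes perception as a search for hidden variables that explain a stimulus. Deep-predictive-coding networks (DPCNs) [2] organize this search in stages. Each stage infers its states and its causes by solving two sparse optimization problems (see Section 2).

Sledge and Príncipe [1] solve these problems with inertial proximal gradients and call the resulting networks accelerated DPCNs (ADPCNs). Their inertial coefficients are $\beta_m=(k_m-1)/k_{m+1}$, where $k_m$ grows like $m^r$. Their main theorem [1, Proposition 4] says that the state and cause iterates converge to global minimizers, with an error that decays at least polynomially.

The classical theory does not give this theorem. Its results on function values [3] and on iterates [4–6] use the rule $k_{m+1}^2-k_{m+1}\le k_m^2$, which fails for $r>1$. Linear rates are known under an error bound when $\sup_m\beta_m<1$ [7], and under strong convexity when the classical rule holds [8]. Under quadratic growth, the coefficients $m/(m+r)$ are known to give increments of size $O(m^{-r/3})$ for large $r$ [9].

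The closest work, and the simplest earlier route that we know of, is due to Liu, Wang, and Liu [10, Theorem 2.2 and Corollary 3.2]. They treat the same inertial sequence, with a constant step strictly below the reciprocal of the Lipschitz constant. They assume a local error bound for the proximal residual. They compare residuals at different step sizes, show that the iterates enter the region where the bound applies, and then analyze a time-weighted Lyapunov function. The error bound has to be supplied separately by the theory of Luo, Tseng, and Yun [11, 12], which rests on Hoffman's lemma [13]. The argument in [1] has the same outline.

Here, we keep the idea, used in [7, 10], of pairing an error bound with a descent inequality. We simplify its execution in two ways (see Appendix A).

First, the error bound gets a one-paragraph proof. Over a cube, the pairs $(x,s)$, with $s$ a subgradient of the state cost at $x$, form finitely many polytopes on which $\|s\|_1$ is linear. The distance from $x$ to the solution set is convex. It therefore suffices to compare the two at the vertices.

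Second, we put the subgradient into the quantity being tracked. This quantity, $a_m$, also contains the cost gap and the last displacement. It satisfies
$$a_{m+1}\le\beta_m a_m$$
for all large $m$, and the whole theorem follows from this inequality. Hoffman's lemma, proximal residuals, and comparison sequences are not needed. We use no result from [1] or [10], only textbook facts about convex functions and polytopes.

The statement in [1] is informal about step sizes, smoothing, and uniqueness of the solution. We make each of these precise (see Section 3). Examples show why each needs attention (see Section 4).

## 2. Predictive Coding

A predictive-coding model explains the input of each stage by states, and explains the states by causes.

**Definition 1: Predictive Coding Model.** At time $t$, stage $i$ receives the causes $\kappa_{i-1,t}$ of the stage below, with $\kappa_{0,t}$ being the stimulus. It infers states $\gamma_{i,t}$ that reconstruct this input through a dictionary $D_i^\top$ and stay near the prediction $C_i\gamma_{i,t-1}$. It then infers causes $\kappa_{i,t}$ that account for the pooled states through a matrix $G_i$ and stay near a top-down prediction $\kappa'_{i,t}$.

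The theorem concerns each of these two inferences with all other quantities held fixed. We therefore drop $i$ and $t$ and write $x\in\mathbb R^n$ for the vector being inferred. Its coordinates are $[x]_j$, and $\|\cdot\|$ is the Euclidean norm.

## 3. Deep Predictive Coding

We recall the two costs (see Section 3.1). We then define the inference process and state the theorem (see Section 3.2).

### 3.1 ADPCN Cost Functions

For $\mu\ge0$, let $h_\mu(u)=\max_{|\omega|\le1}(\omega u-\mu\omega^2/2)$. Thus $h_0(u)=|u|$. For $\mu>0$, the function equals $u^2/(2\mu)$ when $|u|\le\mu$ and $|u|-\mu/2$ otherwise.

**Definition 2: State LASSO Cost.** Let $A$ be the dictionary, $b$ the input, and $c$ the predicted state. For $\alpha\ge0$ and $\lambda_j>0$, set
$$\mathcal L_1(x)=\frac12\Big(\|b-Ax\|^2+\alpha\sum_j h_\mu([x-c]_j)+\sum_j\lambda_j|[x]_j|\Big).$$

The case $\mu=0$ is the cost in [1, Definition 2]. The case $\mu>0$ is its Nesterov smoothing, which is used in [1, Algorithm 1]. We treat both, and we assume nothing about $A$.

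**Definition 3: Cause LASSO Cost.** Let $w_l\ge0$ be the scaled magnitudes of the pooled states. For $\eta',\lambda'>0$, set
$$\mathcal L_2(x)=\frac12\Big(\sum_l w_l\big(1+e^{-[G^\top x]_l}\big)+\eta'\|x-\kappa'\|^2+\lambda'\|x\|_1\Big).$$

Let $F$ be either cost. Write $F=f+g$, where $g$ collects the absolute-value terms, including the transition term when $\mu=0$. Both parts are convex, and $f$ is differentiable. The sublevel sets of $F$ are bounded. Hence $F$ attains its minimum $F^*$ on a non-empty, compact, convex set $X^*$. The cause cost is $\eta'$-strongly convex and so has one minimizer. The state cost may have many.

### 3.2 ADPCN Inference

States and causes are updated by a gradient step, a shrinkage, and an extrapolation.

**Definition 4: State and Cause Inference.** From any $x_0,y_1\in\mathbb R^n$, and for $m\ge1$, let
$$x_m=\operatorname{prox}_{\tau_m g}\big(y_m-\tau_m\nabla f(y_m)\big),\qquad y_{m+1}=x_m+\beta_m(x_m-x_{m-1}),\qquad \beta_m=\frac{k_m-1}{k_{m+1}}.$$
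Here, $\operatorname{prox}_{\tau g}(v)$ is the minimizer of $g(u)+\|u-v\|^2/(2\tau)$. We call $k_m$ *polynomial of degree* $r>0$ if $k_m\ge1$ is non-decreasing and $k_m/m^r$ has a finite, positive limit.

For such sequences, $0\le\beta_m<1$ and $\beta_m\to1$. They include the choice made in [1],
$$k_m=1+(m^r-1)/d,\qquad r>1,\quad d>0.\tag{3.1}$$
They also include every non-constant polynomial with a positive leading coefficient, once finitely many iterations are discarded.

In [1], the step size is adjustable and is limited by a Lipschitz constant. We formalize this as follows.

**Definition 5: Admissible Step Sizes.** The steps $\tau_m$ are *admissible* if

1. $\nabla f$ is $1/\tau_m$-Lipschitz on the closed ball with center $y_m$ and radius $\|x_m-y_m\|$, and
2. $\inf_m\tau_m>0$ and $\sum_m|\tau_{m+1}-\tau_m|<\infty$.

If $\nabla f$ is $\ell$-Lipschitz, then every constant step in $(0,1/\ell]$ is admissible. So is every monotone sequence in that interval with a positive limit. The first condition is local because the exponential in $\mathcal L_2$ has no global Lipschitz constant. All small constant steps are admissible for that cost too (see Appendix B).

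The following is [1, Proposition 4], with explicit rates.

**Proposition 1.** *Let $F$ be the state cost or the cause cost. Let $k_m$ be polynomial of degree $r$, and let the steps be admissible. Then $x_m$ converges in norm to a global minimizer $x^*$ of $F$. Moreover:*

*(i) We have $\operatorname{dist}(x_m,X^*)=O(m^{-r})$, $\|x_m-x_{m-1}\|=O(m^{-r})$, and $F(x_m)-F^*=O(m^{-2r})$.*

*(ii) If the minimizer is unique, as it always is for the causes, then $\|x_m-x^*\|=O(m^{-r})$.*

*(iii) Without uniqueness, $\|x_m-x^*\|$ is $O(m^{1-r})$ when $r>1$. It is $O(m^{-\varepsilon})$, for some $\varepsilon>0$, when $r\le1$.*

The proof is in Appendix A.

## 4. Examples and Discussions

Three small state costs explain the form of Proposition 1. All use the sequence (3.1). None is needed for the proof.

**Non-Unique Solutions.** The statement in [1] refers to *the* global solution, and its proof displays the rate $m^{-r}$. Part (ii) gives this rate. Part (i) extends it to arbitrary solution sets. For the distance to the limit point, however, that rate is false without uniqueness, and the exponent $1-r$ in part (iii) is exact.

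Take $A=(1\;\;0)$, $b=0$, $\alpha=\lambda_1=\lambda_2=1$, $\mu\in\{0,1\}$, and $c=(0,R)$. Let $\tau_m=1/2$ and $x_0=y_1=(0,-1)$. The first coordinate stays at zero. On the second coordinate, the proximal-gradient map sends $v\le-1/2$ to $v+1/2$ and fixes each $v\in[0,R-1]$. Its values are therefore $u_1=-1/2$, $u_2=0$, and
$$u_{m+1}-u_m=\frac12\beta_2\cdots\beta_m=\frac{k_2}{2k_{m+1}}\prod_{j=2}^m\Big(1-\frac1{k_j}\Big),\qquad m\ge2,$$
provided that $R-1$ exceeds the finite sum of these increments. The product has a positive limit, since $\sum_j1/k_j<\infty$. The increments are thus of exact order $m^{-r}$, and $\|x_m-x^*\|$ is of exact order $m^{1-r}$.

**Erratic Step Sizes.** Some limit on the variation of the steps is necessary. Take $F(x)=\frac12(x-20)^2+|x|$, for which $\ell=1$. While the errors $e_m=x_m-19$ stay in $[-2,2]$, they obey
$$e_{m+1}=(1-\tau_{m+1})\big(e_m+\beta_m(e_m-e_{m-1})\big).$$
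Suppose that $(e_{m-1},e_m)=(u,0)$. The block of steps $(\frac14,1)$ returns a pair of this form, with $u$ multiplied by $-\frac34\beta_m$. The block $(\frac14,\frac14,1)$ does so with the multiplier $-\frac9{16}\beta_m(1+\beta_{m+1})$, which tends to $-\frac98$.

Start from $x_0=y_1=20$ with the steps $(\frac14,1)$, which gives $u=\frac34$. Then use the longer block when $|u|<1$ and the shorter block otherwise. All errors satisfy $|e_m|\le\frac98$, the value $u$ never vanishes, and $|u|\ge1$ infinitely often. The iterates do not converge, although every step lies in $[1/(4\ell),1/\ell]$.

**Smoothing.** A smoothed iteration minimizes the smoothed cost, whose solution can differ from the unsmoothed one. Take $n=1$, $A=b=c=\lambda_1=1$, and $\alpha=2$. For $\mu=0$, the minimizer is $1$. For every $\mu>0$, the derivative at $1$ is $\frac12$. The same $\mu$ must hence be used in the update and in the conclusion.

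## 5. Conclusions

We have reduced the convergence of ADPCN inference to a comparison at finitely many vertices and a scalar contraction. The same contraction handles states and causes, smoothed and unsmoothed transitions, and inertial sequences of every polynomial degree. For a degree $r>1$, it gives the rate $m^{-r}$ to the solution set and the sharp general rate $m^{1-r}$ to the limit point.

## Appendix A

We prove an error bound, then a descent inequality, and then the theorem. The error bound says that any subgradient controls both the distance to the solutions and the cost gap.

**Proposition A.1.** *For every closed cube $Q\subset\mathbb R^n$, there is a $\zeta>0$ such that*
$$\operatorname{dist}(x,X^*)\le\zeta\|s\|\quad\text{and}\quad F(x)-F^*\le\zeta\|s\|^2\qquad\text{for all }x\in Q,\ s\in\partial F(x).$$

**Proof:** Let $p$ be the minimizer nearest to $x$. Since $F(x)-F^*\le\langle s,x-p\rangle$, the second bound follows from the first. For the causes, the first follows from strong convexity, which gives $\eta'\|x-p\|^2\le\langle s,x-p\rangle$.

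For the states, $F(x)=\frac12\|Ax-b\|^2+\sum_jq_j([x]_j)$, where each $q_j$ is convex and piecewise quadratic. The graph of $\partial q_j$ is a finite union of closed segments and rays. The condition $s\in\partial F(x)$ says that $([x]_j,[s-A^\top(Ax-b)]_j)$ lies on this graph for every $j$. Choosing one segment or ray for each $j$, and a closed orthant for $s$, therefore writes the bounded set
$$\{(x,s):x\in Q,\ s\in\partial F(x)\}$$
as a finite union of polytopes. On each of them, $\|s\|_1$ is linear.

These polytopes have finitely many vertices, and a vertex with $s=0$ has $x\in X^*$. Hence, for some $K>0$,
$$\operatorname{dist}(x,X^*)-K\|s\|_1\le0$$
at every vertex. The left side is convex on each polytope, so the inequality holds throughout. Take $\zeta=K\sqrt n$. ∎

For the states, this bound is also a consequence of Robinson's theorem on polyhedral multifunctions [14]. The vertex argument replaces that theorem. We do not know a reference for the argument, though it may be folklore.

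We next show that a proximal-gradient step gains the squared norm of a subgradient at the new point.

**Proposition A.2.** *Let $x=\operatorname{prox}_{\tau g}(y-\tau\nabla f(y))$. Suppose that $\nabla f$ is $1/\tau$-Lipschitz on the closed ball with center $y$ and radius $\|x-y\|$. Then there is an $s\in\partial F(x)$ such that, for every $z$,*
$$2\tau F(x)+\tau^2\|s\|^2+\|x-z\|^2\le2\tau F(z)+\|y-z\|^2.$$

**Proof:** Let
$$\varphi(u)=f(y)+\langle\nabla f(y),u-y\rangle+\frac{\|u-y\|^2}{2\tau}-f(u).$$
The function $F+\varphi$ is $1/\tau$-strongly convex, and $x$ is its minimizer. Hence $s=-\nabla\varphi(x)$ belongs to $\partial F(x)$, and
$$F(x)+\varphi(x)+\frac{\|x-z\|^2}{2\tau}\le F(z)+\varphi(z)\le F(z)+\frac{\|y-z\|^2}{2\tau}.$$
The last inequality uses the convexity of $f$.

It remains to show that $\varphi(x)\ge\tau\|s\|^2/2$. The Lipschitz condition gives $\varphi\ge0$ on the ball. It also places the point $x+\tau s=y+\tau(\nabla f(x)-\nabla f(y))$ in the ball. Since $\varphi-\|\cdot\|^2/(2\tau)$ is concave,
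$$0\le\varphi(x+\tau s)\le\varphi(x)+\tau\langle\nabla\varphi(x),s\rangle+\frac\tau2\|s\|^2=\varphi(x)-\frac\tau2\|s\|^2.\qquad∎$$

Without the subgradient term, this is the inequality of Beck and Teboulle [3, Lemma 2.3]. With that term, the case $z=y$ appears in Zhang and Zhang [15, proof of Lemma 3.1]. The last step above is the usual device for proving co-coercivity of a gradient.

The theorem follows by combining the two propositions.

**Proof of Proposition 1:** Let $s_m\in\partial F(x_m)$ be given by Proposition A.2, and let $\delta_m=F(x_m)-F^*$. Define $a_m\ge0$ by
$$a_m^2=2\tau_m\delta_m+\tau_m^2\|s_m\|^2+\|x_m-x_{m-1}\|^2.$$
Proposition A.2, at step $m+1$ and with $z=x_m$, gives
$$a_{m+1}^2\le2\tau_{m+1}\delta_m+\beta_m^2\|x_m-x_{m-1}\|^2.\tag{A.1}$$
In particular, $a_{m+1}^2\le\max(1,\tau_{m+1}/\tau_m)\,a_m^2$. For admissible steps, these factors have a finite product. So $\delta_m$ is bounded, and the iterates lie in a cube. Let $\zeta$ be the constant of Proposition A.1 for this cube.

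We have $\beta_m\to1$, and $\tau_m$ has a positive limit. Hence $2\tau_{m+1}\le\beta_m^2(2\tau_m+\tau_m^2/\zeta)$ for all $m$ from some $M$ onward. Multiply by $\delta_m$, use $\delta_m/\zeta\le\|s_m\|^2$, and substitute into (A.1). For $m\ge M$, this yields
$$a_{m+1}\le\beta_ma_m,\qquad\text{that is,}\qquad a_m\le k_ma_m-k_{m+1}a_{m+1}.\tag{A.2}$$

Thus $k_ma_m$ is eventually non-increasing, so $a_m=O(m^{-r})$. Part (i) follows, because
$$\operatorname{dist}(x_m,X^*)\le\zeta\|s_m\|\le\frac{\zeta a_m}{\tau_m},\qquad\|x_m-x_{m-1}\|\le a_m,\qquad\delta_m\le\frac{a_m^2}{2\tau_m}.$$
Summing (A.2) gives $\sum_ma_m<\infty$. The iterates therefore converge, and their limit $x^*$ lies in $X^*$ by part (i). Part (ii) is the case $X^*=\{x^*\}$ of part (i).

Finally, for $m\ge M$, (A.2) gives
$$\|x_m-x^*\|\le\sum_{j>m}a_j\le k_{m+1}a_{m+1}\le k_Ma_M\prod_{j=M}^m\Big(1-\frac1{k_j}\Big).\tag{A.3}$$
If $r>1$, then the sum is $O(m^{1-r})$. If $r\le1$, then $1/k_j\ge\varepsilon/j$ for some $\varepsilon>0$, and the product is $O(m^{-\varepsilon})$. This proves part (iii). ∎

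The same proof covers Nesterov's sequence, $k_1=1$ and $k_{m+1}=(1+(1+4k_m^2)^{1/2})/2$. Its increments lie between $\frac12$ and $\frac12+\frac1{8k_m}$, so $k_m=m/2+O(\log m)$. The product in (A.3) is then $O(m^{-2})$. This recovers the iterate rate in [1, Proposition A.5] and [10, Corollary 3.5].

## Appendix B

We add two remarks on the scope of the theorem for the cause cost. Appendix A does not depend on them.

**Existence of Admissible Steps.** A Lipschitz constant for the cause gradient is assumed in [1]. We show that small constant steps are admissible without this assumption.

Choose $R\ge\max(\|x_0\|,\|y_1\|)$ so large that $\|x\|\le R$ on
$$S=\{x:F(x)\le F(x_0)\}.$$
We use the usual start, $y_1=x_0$. Set $R'=3R+\max_{\|y\|\le3R}\|\nabla f(y)\|$. Let $\ell$ be a Lipschitz constant of $\nabla f$ on $\{\|x\|\le3R'\}$, and fix $0<\tau\le\min(1,1/\ell)$.

Suppose that $x_0,\dots,x_m\in S$ and that the first $m$ steps satisfy condition 1 of Definition 5. Then $\|y_{m+1}\|\le3R$. Also, $\|x_{m+1}\|\le R'$, since soft thresholding does not increase norms. The ball for step $m+1$ thus lies in $\{\|x\|\le3R'\}$, so this step satisfies the condition too. Inequality (A.1), together with Proposition A.2 at the first step and $z=x_0$, gives
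$$2\tau\delta_{m+1}\le a_{m+1}^2\le\dots\le a_1^2\le2\tau\delta_0.$$
Hence $x_{m+1}\in S$, and the claim follows by induction.

**No Top-Down Term.** Proposition A.1 remains true for the cause cost with $\eta'=0$. So does Proposition 1, except that the minimizer need not be unique. We reduce this case to the state cost, in the manner of Luo and Tseng [11].

Discard the zero weights $w_l$ and write $f(x)=H(Bx)$. On bounded sets, $H$ is strongly convex and $\nabla H$ is Lipschitz. By strict convexity, $Bx$ takes a single value $u$ on $X^*$. The function
$$\tilde F(x)=\tfrac12\|Bx-u+\nabla H(u)\|^2+g(x)$$
is a state cost, and $\partial\tilde F=\partial F$ on $\{Bx=u\}$. Every point of $X^*$ hence minimizes $\tilde F$. Since $Bx$ is also constant on the minimizers of $\tilde F$, the two solution sets coincide.

Let $x\in Q$, $s\in\partial F(x)$, and $\rho=\operatorname{dist}(x,X^*)$. Then
$$s+B^\top\big(Bx-u+\nabla H(u)-\nabla H(Bx)\big)\in\partial\tilde F(x).$$
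Proposition A.1 for $\tilde F$ gives $\rho=O(\|s\|+\|Bx-u\|)$. Monotonicity of $\partial g$ gives $\langle\nabla H(Bx)-\nabla H(u),Bx-u\rangle\le\|s\|\rho$, so $\|Bx-u\|^2=O(\|s\|\rho)$. Together, these estimates yield $\rho=O(\|s\|)$, uniformly on $Q$.
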